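# Sharp Separation Thresholds for Resolving Pulses of Unknown Shape from Consecutive Fourier Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kalra and Lee bounded the error of ESPRIT for pulses of unknown shape by a noise term plus a model error term. We ask when the second term is unavoidable, even if a common shift of the locations is forgiven. The setting is a large number of consecutive Fourier measurements, a pulse spectrum that does not vanish on them, and amplitudes of full row rank. For every separation below two Rayleigh lengths, we construct two critically sampled pulse streams that give identical data although their locations are not shifts of each other. For slowly varying spectra, their distance has the order of the model error term. Above two Rayleigh lengths the term can be removed. It can also be removed at every separation above one Rayleigh length if a single guard interval of a sufficiently large constant number of Rayleigh lengths is left empty. For slowly varying spectra of bounded dynamic range and small noise, we determine the minimax error in each of these regimes up to constants.**

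***Index Terms*—blind deconvolution, super-resolution, ESPRIT, minimax lower bound, array calibration**

## I. Introduction

We study how accurately $S$ pulses of a common unknown shape can be located from $N$ consecutive Fourier measurements of several snapshots. Delaying the shape and advancing all locations leaves the data unchanged, so only relative locations can be determined. The question is how far apart the pulses must be for this shift to be the only loss. The natural unit is the Rayleigh length, which is the reciprocal of the measured bandwidth.

For a known shape, the critical separation is one Rayleigh length. Moitra [3] proved the corresponding phase transition for Vandermonde matrices, and multi-snapshot error bounds appear in [4], [5]. For an unknown shape, Bresler and Delaney [6] showed that ESPRIT is exact when paired samples of the pulse spectrum coincide. Kalra and Lee [1], [2] dropped this assumption at the price of an error term proportional to the mismatch within pairs.

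The same model describes a uniform linear array with unknown gains and phases, where the shift ambiguity is well known [7]. Eldar, Liao and Tang [8] proved that it is the only ambiguity of the locations when $N>S$, provided that the amplitudes are uncorrelated and the covariance at lag one is nonzero. Li, Lee and Bresler [9] proved uniqueness for $N>2S$ with generic finite dictionaries and generic amplitudes. These works do not give the critical separation for an unknown shape, or a lower bound on the error in the relative locations.

Our objective is to find out how far the bound of Kalra and Lee can be improved by an arbitrary estimator. There are two contributions. First, we show that at critical sampling an unknown shape exactly doubles the critical separation. Between one and two Rayleigh lengths, and for slowly varying spectra, their model error term is optimal up to a constant. The example behind this has an all-pass pulse and works even for independent Gaussian amplitudes. Second, we show that the doubling is undone by a guard interval. At a fixed bandwidth, this costs a number of extra measurements that does not grow with $N$ or $S$. Our upper bounds use all $N$ measurements, and we do not claim that the estimator attaining them is computationally efficient. The proofs are in the Appendix.

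## II. Notation

We write $\|A\|$, $\sigma_k(A)$ and $\operatorname{col}A$ for the spectral norm, the $k$th largest singular value and the column space of $A$. The spectral norm of the difference of the orthogonal projections onto $\operatorname{col}A$ and $\operatorname{col}A'$ is $\operatorname{dist}(A,A')$. Let $e(x)=\exp(2\pi\sqrt{-1}\,x)$ and $\mathbb T=\mathbb R/\mathbb Z$, and let $|t|$ be the distance from $t\in\mathbb T$ to $0$. The *gaps* of a finite subset of $\mathbb T$ are the arcs between consecutive points. The set is *$\delta$-separated* if all gaps have length at least $\delta$. The relations $\lesssim$ and $\asymp$ hide constants that never depend on $N$, $S$, the number of snapshots, or the levels $\eta$ and $\varepsilon$ defined below.

## III. Ambiguity of pulse locations with unknown pulse shape

As in [1], the snapshots
$$y_l(t)=\sum_{k=1}^S x_{k,l}\,g(t-\tau_k),\qquad l=1,\dots,L,$$
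have locations in $[0,T)$. They are measured at the frequencies $n\Gamma$ for $0\le n<N$, where $\Gamma\le 1/T$. We call $\Gamma=1/T$ *critical sampling*. Taking $1/\Gamma$ as the unit of time, the locations become $\mathcal T=\{t_k=\Gamma\tau_k\}\subset\mathbb T$ and the Rayleigh length becomes $1/N$. The noise-free data are
$$Y=G\,\Phi_{\mathcal T}X,\qquad (\Phi_{\mathcal T})_{n,k}=e(-nt_k).$$
Here $G=\operatorname{diag}(G_n)$ holds the samples of the Fourier transform of $g$, and $X\in\mathbb C^{S\times L}$ has full row rank.

Let $\mathcal S(\beta,\gamma)$ be the family of nonempty $\beta/N$-separated sets that have at least one gap of length $\gamma/N$ or more. Critical sampling corresponds to $\gamma=0$. In general, the empty part of the period guarantees $\gamma=N(1-\Gamma T)$. Let $\mathcal G(\rho,\eta)$ be the family of spectra with
$$1\le |G_n|\le\rho,\qquad |G_{n+1}-G_n|\le\eta .$$

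For sets of equal size, the matching distance is $\operatorname{md}(\mathcal T,\mathcal T')=\min_\pi\max_k|t_k-t'_{\pi(k)}|$, where $\pi$ ranges over permutations. Fix $\beta>1$ and $\rho$, and let $\widehat U$ be a sufficiently accurate estimate of the signal subspace. For ESPRIT with maximally overlapping subarrays and large $N$, [1, Prop. III.1] reads
$$\operatorname{md}(\mathcal T,\widehat{\mathcal T})\lesssim \operatorname{dist}(\widehat U,Y)+\eta. \tag{1}$$
The term $\eta$ is necessary for a trivial reason, since the spectrum $G_n=e(-ns)$ shifts every location by $s$. We therefore use the smaller distance
$$\operatorname{md}_*(\mathcal T,\mathcal T')=\min_{s\in\mathbb T}\operatorname{md}(\mathcal T+s,\mathcal T').$$
Below two Rayleigh lengths, the term survives this change.

**Theorem III.1.** *For every $1<\beta<2$ there are $c>0$ and $N_0$ such that the following holds for all $N\ge N_0$ and $\eta>0$. There exist $\mathcal T,\mathcal T'\in\mathcal S(\beta,0)$ of equal size, $H\in\mathcal G(1,\eta)$, and positive diagonal matrices $V,V'$ such that*
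$$\Phi_{\mathcal T}V\Phi_{\mathcal T}^{\mathsf H}=H\Phi_{\mathcal T'}V'\Phi_{\mathcal T'}^{\mathsf H}H^{\mathsf H} \tag{2}$$
*and*
$$\operatorname{md}_*(\mathcal T,\mathcal T')\ge c\min(\eta,1/N). \tag{3}$$
*All diagonal entries of $V$ and $V'$ lie within a factor $2$ of each other. Moreover, for every $X$ there is an $X'$ with $\Phi_{\mathcal T}X=H\Phi_{\mathcal T'}X'$, whose singular values are within a factor $\sqrt2$ of those of $X$.*

Thus Diracs at $\mathcal T$ and all-pass pulses at $\mathcal T'$ produce the same data. If the amplitudes are independent centered complex Gaussians with variances $V$ and $V'$, then (2) shows that the two data matrices have the same distribution for every $L$. Restricting the measurements to a subset of this grid, such as random doublets, preserves the ambiguity.

The example is dense, with $S>N/2$. Its covariance vanishes at lag one, so it is consistent with [8]. The next result shows that compact support of the pulse gives only exponentially weak protection.

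**Proposition III.2.** *For every $1<\beta<2$ there are $c>0$ and $N_0$ such that the following holds for all $N\ge N_0$ and all integers $w\ge1$. There exist $\mathcal T,\mathcal T'\in\mathcal S(\beta,0)$ of equal size $S$, a pulse supported on an interval of length $w/N$ whose spectrum satisfies $1\le|G'(\omega)|\le\sqrt2$ on $\mathbb R$, and rank-$S$ data $Y=\Phi_{\mathcal T}X$ and $Y'=G'\Phi_{\mathcal T'}X'$ such that*
$$\operatorname{md}_*(\mathcal T,\mathcal T')\ge c/N,\qquad \|Y-Y'\|\le 2\exp(-cw)\,\sigma_S(Y).$$

## IV. Minimax error with and without a guard interval

We now show that Theorem III.1 is sharp, both in the range of $\beta$ and in the size of the ambiguity.

**Proposition IV.1.** *Let $\beta>1$. There are $\gamma_0,N_0$ depending only on $\beta$, and $c,C>0$ depending only on $\beta,\rho$, such that the following holds for $N\ge N_0$. Let $\mathcal T,\mathcal T'\in\mathcal S(\beta,0)$ have equal size, let $G,G'\in\mathcal G(\rho,\eta)$, and suppose that $\operatorname{dist}(G\Phi_{\mathcal T},G'\Phi_{\mathcal T'})\le\varepsilon$.*

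*(i) Suppose that $\beta>2$ or $\mathcal T\in\mathcal S(\beta,\gamma_0)$. If $\varepsilon\sqrt{1+N\eta}\le c$, then*
$$\operatorname{md}_*(\mathcal T,\mathcal T')\le C\sqrt{1+N\eta}\;\frac{\varepsilon}{N}.$$

*(ii) If $\varepsilon\le c$, then $\operatorname{md}(\mathcal T,\mathcal T')\le C(\varepsilon/N+\eta)$.*

*(iii) If $\varepsilon=0$, then $\operatorname{md}_*(\mathcal T,\mathcal T')\le C/N$.*

Suppose that an estimator receives $S$, the class parameters, and $\widehat Y=Y+Z$ with $\|Z\|\le\varepsilon\,\sigma_S(Y)$. Define the minimax error
$$\mathcal R=\inf_{\widehat{\mathcal T}}\ \sup\ \operatorname{md}_*(\mathcal T,\widehat{\mathcal T}).$$
The supremum is over $\mathcal T\in\mathcal S(\beta,\gamma)$ of any size, $G\in\mathcal G(\rho,\eta)$, all $X$ of full row rank, and all such $Z$.

**Theorem IV.2.** *Fix $\beta>1$, $\gamma\ge0$, $\rho\ge1$ and $W>0$, and let $\gamma_0=\gamma_0(\beta)$ be as above. There are $N_0$ and $\varepsilon_0>0$ such that, for $N\ge N_0$, $0\le\varepsilon\le\varepsilon_0$ and $0\le\eta\le W/N$,*
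$$\mathcal R\asymp\begin{cases}\varepsilon/N+\eta&\text{if }\beta<2\text{ and }\gamma<2,\\[2pt] \varepsilon/N&\text{if }\beta>2\text{ or }\gamma\ge\gamma_0.\end{cases} \tag{4}$$
*For $\varepsilon=0$ and every $\eta\ge0$, we have $\mathcal R\asymp\min(\eta,1/N)$ in the first case and $\mathcal R=0$ in the second. All constants depend only on $\beta,\gamma,\rho,W$.*

*Remark IV.3.* The hypothesis $\beta>1$ cannot be lowered. For $\beta<1$, fixed $\gamma$ and large $N$, the class contains sets with $S=N$ that are not shifts of each other. They are indistinguishable even with a known pulse, because $\Phi_{\mathcal T}$ is invertible. Hence the critical separation is $2/N$ at critical sampling, and it tends to $1/N$ as $\gamma$ grows.

In the first case of (4), no estimator improves the order of the model error term in (1). In the second case the term disappears. At a fixed bandwidth $B=N\Gamma$ we have $N=BT+\gamma$, so $\gamma_0$ extra measurements are enough to pass from the first case to the second, however large $BT$ is.

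The two cases also differ in their dependence on the pulse width. If $g$ is supported on $[-w/2N,w/2N]$ and $\sup_{\mathbb R}|G|\le\rho$, Bernstein's inequality allows us to take $N\eta=\pi\rho w$. Small noise is then amplified by $O(\sqrt{1+w})$ in the second case, by Proposition IV.1(i). At critical sampling with $\beta<2$, Proposition III.2 shows that noise exponentially small in $w$ can cause an error of the order of a Rayleigh length.

## V. Conclusion

At critical sampling, an unknown pulse shape raises the critical separation from one Rayleigh length to two. Between these values, the model error term of Kalra and Lee is minimax optimal for slowly varying spectra. One sufficiently long gap removes the term. We have not determined the least value of $\gamma_0$, the behavior at $\beta=2$ without a guard interval, or the corresponding upper bounds under random subsampling.

## Appendix

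We use the following bound from [3, Sec. 2.3]. If $\Lambda\subset\mathbb T$ is $\delta$-separated and $\Phi=(e(-n\lambda))_{0\le n<m,\,\lambda\in\Lambda}$, then for all $x$,
$$(m-1-1/\delta)\|x\|^2\le\|\Phi x\|^2\le(m-1+1/\delta)\|x\|^2. \tag{5}$$

Half the longest gap of $\mathcal T$ equals $\max_x\min_k|x-t_k|$. This quantity is shift invariant and $1$-Lipschitz with respect to $\operatorname{md}$. Hence
$$\operatorname{md}_*(\mathcal T,\mathcal T')\ge\tfrac12\,\big|\text{longest gap of }\mathcal T-\text{longest gap of }\mathcal T'\big|. \tag{6}$$

### A. Proof of Theorem III.1

The two sets are level sets of one Blaschke product. The weights we put on them form its Clark measures [10]. The moment formula for these measures is classical, and we derive it for completeness.

*Construction.* Fix an integer $\ell\ge2$ with $(2\ell-1)/(\ell+2)>\beta$. Put $p=\lceil N/(2\ell-1)\rceil$ and $K=\ell p$, so that $N\le2K-p$. Let
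$$\Theta(z)=z^K\,\frac{z^p+1/3}{1+z^p/3}.$$
Then $\Theta(e(t))=e(\varphi(t))$, where $\varphi(t)=F(pt)$ and
$$F(0)=0,\qquad F'(x)=\ell+\frac{4}{5+3\cos2\pi x}\in[\ell+\tfrac12,\ell+2].$$
The function $F$ is odd and satisfies $F(x+1)=F(x)+\ell+1$. Define
$$\mathcal T_\theta=\{t\in\mathbb T:\varphi(t)\in\theta+\mathbb Z\},\qquad V_\theta=\operatorname{diag}\big(1/\varphi'(t)\big)_{t\in\mathcal T_\theta}.$$
Each $\mathcal T_\theta$ has $S=(\ell+1)p$ points. Its gaps are at least $1/((\ell+2)p)$, which exceeds $\beta/N$ for large $N$. All the weights lie within a factor $2$ of each other.

*Equal covariances.* The $(n,n')$ entry of $\Phi_{\mathcal T_\theta}V_\theta\Phi_{\mathcal T_\theta}^{\mathsf H}$ is $m_\theta(n-n')$, where
$$m_\theta(j)=\sum_{t\in\mathcal T_\theta}\frac{e(-jt)}{\varphi'(t)}.$$
This is a continuous $1$-periodic function of $\theta$. For $q\in\mathbb Z$, a change of variables gives
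$$\int_0^1m_\theta(j)\,e(q\theta)\,d\theta=\int_0^1\Theta(e(t))^q\,e(-jt)\,dt .$$
The function $\Theta^q$ has only frequencies $\ge qK$ if $q\ge1$, and only frequencies $\le qK$ if $q\le-1$. Writing $\widehat\Theta(j)$ for the Fourier coefficients of $\Theta$, we obtain
$$m_\theta(j)=\begin{cases}1,&j=0,\\0,&0<j<K,\\ e(-\theta)\,\widehat\Theta(j),&K\le j<2K.\end{cases} \tag{7}$$

Let $\alpha=\min(1/4,\,p\eta/2\pi)$ and $H_n=e(\alpha\chi_n)$. Here $\chi_n=0$ for $n\le N-1-K$, $\chi_n=1$ for $n\ge K$, and $\chi$ is linear in between. The linear part has $2K-N+1>p$ steps, so $H\in\mathcal G(1,\eta)$.

If $0\le n'\le n<N$ and $n-n'\ge K$, then $n\ge K$ and $n'\le N-1-K$, so $H_n\overline{H_{n'}}=e(\alpha)$. Together with (7) and Hermitian symmetry, this gives
$$m_\theta(n-n')=H_n\,m_{\theta+\alpha}(n-n')\,\overline{H_{n'}}\qquad(0\le n,n'<N).$$
This is (2) for $(\mathcal T,V)=(\mathcal T_\theta,V_\theta)$ and $(\mathcal T',V')=(\mathcal T_{\theta+\alpha},V_{\theta+\alpha})$. It implies $\Phi_{\mathcal T}V^{1/2}=H\Phi_{\mathcal T'}V'^{1/2}Q$ for a unitary $Q$. We may therefore take $X'=V'^{1/2}QV^{-1/2}X$.

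*Distance.* Let $v=(F^{-1})'$. It is even, $(\ell+1)$-periodic, and strictly decreasing on $[0,(\ell+1)/2]$. The gaps of $\mathcal T_\theta$ have lengths $\psi(u)/p$ for $u\in\theta+\frac12+\mathbb Z$, where $\psi(u)=\int_{u-1/2}^{u+1/2}v$. The function $\psi$ is even and $(\ell+1)$-periodic, and
$$\psi'(u)=v(u+\tfrac12)-v(u-\tfrac12)<0\qquad\text{for }0<u<(\ell+1)/2.$$
So for $0\le u\le1/2$, the longest gap of $\mathcal T_{u-1/2}$ is $\psi(u)/p$. By continuity, $\psi'\le-c_\ell<0$ on $[1/8,3/8]$. Take $\theta=-3/8$. Then (6) gives $\operatorname{md}_*(\mathcal T,\mathcal T')\ge c_\ell\alpha/2p$. Since $p\le N$, this proves (3). ∎

### B. Proof of Proposition III.2

Use the same construction with $\alpha=1/4$. Let $\widetilde\chi(\omega)$ be the probability that a binomial variable with $w$ trials and success probability $\sin^2(\pi\omega/2N)$ exceeds $w/2$. Set
$$G'(\omega)=\sqrt2\,\big[1+(e(1/4)-1)\,\widetilde\chi(\omega)\big].$$
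Then $1\le|G'|\le\sqrt2$. Since $G'$ is a polynomial of degree at most $w$ in $\cos(\pi\omega/N)$, it is the spectrum of a finite combination of Diracs in $[-w/2N,w/2N]$.

Call $n$ *central* if $N-K\le n<K$. Every other $n\in\{0,\dots,N-1\}$ satisfies $|n/N-1/2|\ge1/4\ell$. For these $n$, Hoeffding's inequality gives $|G'_n/\sqrt2-H_n|\le\sqrt2\exp(-cw)$.

For central $n$, (7) shows that the $n$th column of $\Phi_{\mathcal T}V\Phi_{\mathcal T}^{\mathsf H}$ is the $n$th coordinate vector. Hence multiplying central coordinates by nonzero numbers preserves $\operatorname{col}\Phi_{\mathcal T}$. Let $\widetilde H$ equal $G'/\sqrt2$ at central indices and $H$ elsewhere. Then $\operatorname{col}(\widetilde H\Phi_{\mathcal T'})=\operatorname{col}\Phi_{\mathcal T}$.

Take $Y$ to be an orthonormal basis of this space, and let $Y'=2^{-1/2}G'\widetilde H^{-1}Y$. Both have the required form, $\sigma_S(Y)=1$, and $\|Y-Y'\|\le\sqrt2\exp(-cw)$. ∎

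### C. Proof of Proposition IV.1(i)

Put $H=G'^{-1}G$, so that $1/\rho\le|H_n|\le\rho$ and $|H_{n+1}-H_n|\le2\rho\eta$. Let $A=\Phi_{\mathcal T}/\sqrt N$ and $A'=\Phi_{\mathcal T'}/\sqrt N$. Both have norm at most $\sqrt2$ by (5). Projecting $GA$ onto $\operatorname{col}(G'A')$ gives
$$HA=A'M+E,\qquad\|E\|\le\varepsilon_1:=\sqrt2\rho\varepsilon, \tag{8}$$
for some $S\times S$ matrix $M$.

A *polynomial of degree at most $m$* means $f(t)=\sum_{0\le n\le m}f_ne(-nt)$. Let $\mathcal P$ be the space of those of degree at most $N-1$, and define
$$\|f\|_1=N\int_{\mathbb T}|f|,\qquad \mathcal L(f)=\sum_nH_nf_n,\qquad\Lambda_k=\mathcal T'-t_k .$$
For $f\in\mathcal P$ we have $\sup|f|\le\|f\|_1$, and so $N\sum|f_n|^2\le\|f\|_1^2$. The $k$th column of (8) gives
$$\mathcal L(f)=\sum_iM_{ik}f(t'_i-t_k)+\sqrt N\sum_nE_{nk}\,e(nt_k)f_n .$$
Consequently,
$$|\mathcal L(f)|\le\varepsilon_1\|f\|_1\quad\text{if }f\in\mathcal P\text{ vanishes on some }\Lambda_k. \tag{9}$$

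We will first prove the same inequality for a sufficiently sparse set $\Sigma$ of candidate shifts. We will then show that one point of $\Sigma$ is close to every $\Lambda_k$.

We may assume $\beta\le3$. Choose a slack $\delta$ and a separation $b_0$ as follows:

- If $\beta>2$, let $\delta=(1-2/\beta)/8$ and $b_0=\beta$.
- If $\beta\le2$, let $\delta=(1-1/\beta)/8$ and $b_0=1/\delta$.

In both cases $\beta,b_0\in[1,1/\delta]$, and for large $N$,
$$(1/\beta+1/b_0+6\delta)N\le N-1. \tag{10}$$
Write $\langle t\rangle=1+N|t|$ and $d(x,\Lambda)=\min(1,N\min_{\lambda\in\Lambda}|x-\lambda|)$, with $d(x,\emptyset)=1$. In the next three lemmas, the implied constants depend only on $\beta$. The first is a standard construction of localized interpolants, in the spirit of [11].

**Lemma A.1.** *Let $1\le b\le1/\delta$, let $\Lambda$ be $b/N$-separated, and let $x\in\mathbb T$. There is a polynomial $q_{x,\Lambda}$ of degree at most $(1/b+3\delta)N$ that vanishes on $\Lambda$ and satisfies*
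$$q_{x,\Lambda}(x)=d(x,\Lambda),\qquad|q_{x,\Lambda}(t)|\lesssim\langle t-x\rangle^{-2}.$$

*Proof.* If $x\in\Lambda$, take zero. Otherwise let $\Lambda^0$ consist of the at most two points of $\Lambda$ at distance less than $b/N$ from $x$. Apply (5) to $(\Lambda\setminus\Lambda^0)\cup\{x\}$ with $m=\lceil(1/b+\delta)N\rceil$. This gives a polynomial of degree less than $m$ that equals $1$ at $x$, vanishes on $\Lambda\setminus\Lambda^0$, and has coefficient norm $\lesssim N^{-1/2}$. Its supremum is therefore $\lesssim1$.

Let $\nu=\lfloor\delta N/2\rfloor$, and multiply this polynomial by
$$\Big(\frac1\nu\sum_{n=0}^{\nu-1}e(-n(t-x))\Big)^2\prod_{\lambda\in\Lambda^0}\big(1-e(-\nu(t-\lambda))\big).$$
The result has the required degree, zeros and decay. Since $\nu|x-\lambda|\le1/2$, the factor belonging to $\lambda$ has modulus at least $4\nu|x-\lambda|$ at $x$. If $\Lambda^0$ has two points, the farther one is at distance at least $1/2N$ from $x$. So the value at $x$ has modulus $\gtrsim d(x,\Lambda)$, and multiplying by a bounded scalar finishes the proof. ∎

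**Lemma A.2.** *Let $f\in\mathcal P$ vanish on a finite set $\Sigma$, possibly empty. Put $f^\sharp(\lambda)=f(\lambda)/d(\lambda,\Sigma)$ for $\lambda\notin\Sigma$.*

*(a) If $\Lambda$ is $1/N$-separated, then $\sum_{\lambda\in\Lambda\setminus\Sigma}|f^\sharp(\lambda)|\lesssim\|f\|_1$.*

*(b) If $|f(t)|\lesssim\langle t-x\rangle^{-2}$ for all $t$, then $|f^\sharp(\lambda)|\lesssim\langle\lambda-x\rangle^{-2}$.*

*Proof.* Let $I_\lambda$ be the arc of radius $1/N$ about $\lambda$. Then $|f^\sharp(\lambda)|\le\sup_{I_\lambda}(|f|+|f'|/N)$.

For (a), apply $\sup_{I_\lambda}|h|\le\int_{I_\lambda}(N|h|+|h'|)$ to $h=f$ and to $h=f'/N$. The arcs have bounded overlap, so the claim follows from Bernstein's inequality $\|h'\|_1\le2\pi N\|h\|_1$.

For (b), fix $t_0$ and multiply $f$ by $(N^{-1}\sum_{n=0}^{N-1}e(-n(t-t_0)))^2$. Since $\langle t-x\rangle\langle t-t_0\rangle\ge\langle t_0-x\rangle$, the product is $\lesssim\langle t_0-x\rangle^{-2}$ everywhere. Bernstein's inequality in the supremum norm, applied to the product at $t_0$, gives $|f'(t_0)|\lesssim N\langle t_0-x\rangle^{-2}$. ∎

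The distance hypothesis and the conclusion are symmetric in $(\mathcal T,G)$ and $(\mathcal T',G')$. We may therefore assume from the outset that the longest gap of the two sets belongs to $\mathcal T'$. Call its length $\zeta$.

**Lemma A.3.** *There is $\gamma_0=\gamma_0(\beta)$ with the following property. If $\beta>2$ or $\zeta\ge\gamma_0/N$, then there is a $b_0/N$-separated set $\Sigma$ such that*
$$|\mathcal L(f)|\lesssim\varepsilon_1\|f\|_1\quad\text{if }f\in\mathcal P\text{ vanishes on }\Sigma. \tag{11}$$

*Proof.* If $\beta>2$, take $\Sigma=\Lambda_1$ and use (9).

Suppose now that $\beta\le2$. Lift all sets periodically to $\mathbb R$, with $t_k$ increasing and $t_{k+S}=t_k+1$. Let $(a,a+\zeta)$ be a longest gap of $\mathcal T'$, and put
$$\Sigma=\{a-t_k:\ t_{k+1}-t_k\ge\zeta/2\}.$$
This set is $\zeta/2$-separated. It is therefore $b_0/N$-separated once $\gamma_0\ge2b_0$. No implied constant below depends on $\gamma_0$.

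*Step 1: reduction to localized polynomials.* For a $\beta/N$-separated set $\Lambda$ and $\lambda\in\Lambda\setminus\Sigma$, define
$$u_{\lambda,\Lambda}=q_{\lambda,\Lambda\setminus\{\lambda\}}\;q_{\lambda,\Sigma},$$
using Lemma A.1 with $b=\beta$ and $b=b_0$ respectively. By (10), $u_{\lambda,\Lambda}\in\mathcal P$. It vanishes on $\Sigma\cup(\Lambda\setminus\{\lambda\})$, equals $d(\lambda,\Sigma)$ at $\lambda$, and is $\lesssim\langle t-\lambda\rangle^{-2}$ in modulus. In particular $\|u_{\lambda,\Lambda}\|_1\lesssim1$. Let $\mu$ be the maximum of $|\mathcal L(u_{\lambda,\Lambda_k})|$ over all $k$ and $\lambda\in\Lambda_k\setminus\Sigma$, with $\mu=0$ if there are no such pairs.

If $f\in\mathcal P$ vanishes on $\Sigma$, then $f-\sum_{\lambda\in\Lambda_k\setminus\Sigma}f^\sharp(\lambda)u_{\lambda,\Lambda_k}$ vanishes on $\Lambda_k$. By (9) and Lemma A.2(a), for every $k$,
$$|\mathcal L(f)|\lesssim\varepsilon_1\|f\|_1+\mu\sum_{\lambda\in\Lambda_k\setminus\Sigma}|f^\sharp(\lambda)|. \tag{12}$$
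By Lemma A.2(a) again, it suffices to prove $\mu\lesssim\varepsilon_1$.

Fix $x$ and put $I=[x-\zeta/4,x+\zeta/4]$. Call $f\in\mathcal P$ *good* if it vanishes on $\Sigma$, satisfies $|f(t)|\lesssim\langle t-x\rangle^{-2}$, and vanishes on $\Lambda_k\cap I$ for some $k$. The sum of $\langle\lambda-x\rangle^{-2}$ over the points of $\Lambda_k\subset\mathbb T$ outside $I$ is $\lesssim1/(N\zeta)$. So (12) and Lemma A.2(b) give
$$|\mathcal L(f)|\lesssim\varepsilon_1+\mu/\gamma_0\qquad\text{for good }f. \tag{13}$$

*Step 2: splitting across the gap.* Let $u$ be one of the polynomials in the definition of $\mu$, and let $x$ be its center. We show that $u$ is a sum of at most two good polynomials.

Choose $k$ with $t_k\le a+\zeta/2-x<t_{k+1}$. Put $s=a-t_k$ and $s'=a+\zeta-t_{k+1}$. Because no gap of $\mathcal T$ is longer than $\zeta$,
$$s'-s=\zeta-(t_{k+1}-t_k)\ge0 .$$
The set $\Lambda_k$ contains $s$ and misses $(s,s+\zeta)$, where $s+\zeta\ge x+\zeta/2$. The set $\Lambda_{k+1}$ misses $(s'-\zeta,s')$, where $s'-\zeta<x-\zeta/2$. Hence
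$$\Lambda_k\cap I\subset(-\infty,s],\qquad\Lambda_{k+1}\cap I\subset[s',\infty).$$
If either intersection is empty, then $u$ itself is good.

Otherwise $s,s'\in I$. Then $t_{k+1}-t_k\ge\zeta/2$, so $s\in\Sigma$. Consider
$$\Lambda^*=\big((\Lambda_k\cap I)\setminus\{s\}\big)\cup(\Lambda_{k+1}\cap I).$$
Points of the first part are at most $s-\beta/N$, and points of the second part are at least $s$. Since $I$ has length at most $1/2$, the set $\Lambda^*$ is $\beta/N$-separated in $\mathbb T$. Define
$$\widetilde u=\sum_{\lambda\in(\Lambda_k\cap I)\setminus\Sigma}u^\sharp(\lambda)\,u_{\lambda,\Lambda^*}.$$
Then $\widetilde u$ vanishes on $\Sigma\cup(\Lambda_{k+1}\cap I)$, and $u-\widetilde u$ vanishes on $\Sigma\cup(\Lambda_k\cap I)$. By Lemma A.2(b),
$$|\widetilde u(t)|\lesssim\sum_{\lambda\in\Lambda_k\cap I}\langle\lambda-x\rangle^{-2}\langle t-\lambda\rangle^{-2}\lesssim\langle t-x\rangle^{-2}.$$
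So both $\widetilde u$ and $u-\widetilde u$ are good.

It follows from (13) that $\mu\le C_1(\varepsilon_1+\mu/\gamma_0)$, where $C_1$ depends only on $\beta$. Taking $\gamma_0=\max(2b_0,2C_1)$ gives $\mu\le2C_1\varepsilon_1$. ∎

We now finish the proof of (i). From here on, constants may also depend on $\rho$.

*The functional $\mathcal L$ is not small.* Let $m=\lfloor N/2\rfloor$ and
$$f_0(t)=\Big(\frac1m\sum_{n=0}^{m-1}e(-nt)\Big)^2=\sum_n c_ne(-nt).$$
Then $\|f_0\|_1\le3$, $\sum c_n=1$, $0\le c_n\le1/m$, and $|c_{n+1}-c_n|\le1/m^2$. Put $h(x)=\mathcal L(f_0(\cdot-x))=\sum_nc_nH_ne(nx)$. Parseval's identity gives
$$\int|h|^2\ge\frac1{\rho^2N},\qquad\int|1-e(x)|^2|h(x)|^2\,dx\lesssim\frac{(1+N\eta)^2}{N^3}.$$
Since $|1-e(x)|\ge4|x|$, at least half of $\int|h|^2$ comes from an arc of length $\lesssim(1+N\eta)/N$. Hence
$$\sup|h|\gtrsim(1+N\eta)^{-1/2}. \tag{14}$$

*Finding the shift.* For $s\in\Sigma$, let $q_s=q_{s,\Sigma\setminus\{s\}}$ with $b=b_0$, so that $q_s(s)=1$. For any $f\in\mathcal P$, the polynomial $f-\sum_{s\in\Sigma}f(s)q_s$ vanishes on $\Sigma$. Lemma A.2(a), applied with an empty zero set, gives $\sum_s|f(s)|\lesssim\|f\|_1$. So (11) yields
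$$|\mathcal L(f)|\lesssim\Big(\varepsilon+\max_{s\in\Sigma}|\mathcal L(q_s)|\Big)\|f\|_1 .$$
Compare this with (14). If $\varepsilon\sqrt{1+N\eta}$ is small enough, then $\Sigma$ is nonempty and some $s\in\Sigma$ satisfies $|\mathcal L(q_s)|\gtrsim(1+N\eta)^{-1/2}$.

Fix this $s$. For each $k$, the product $f=q_s\,q_{s,\Lambda_k}$ lies in $\mathcal P$ by (10) and vanishes on $\Lambda_k$. Also, $f-d(s,\Lambda_k)q_s$ vanishes on $\Sigma$. Both polynomials have norm $\lesssim1$. By (9) and (11), $d(s,\Lambda_k)\,|\mathcal L(q_s)|\lesssim\varepsilon$, and therefore
$$d(s,\Lambda_k)\le C\varepsilon\sqrt{1+N\eta}\qquad\text{for every }k.$$
For $c$ small enough, the right side is below $1/2$. Then each $t_k+s$ lies within $C\varepsilon\sqrt{1+N\eta}/N$ of a point of $\mathcal T'$. Separation forces these points to be distinct, so they form the required matching. ∎

### D. Proof of Proposition IV.1(ii)

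We use Fourier averaging of unitary conjugates, a device familiar from [12]. For small $\varepsilon$, (5) and (8) give $\|M\|,\|M^{-1}\|\lesssim1$. Let $D=\operatorname{diag}(e(-t_k))$ and $D'=\operatorname{diag}(e(-t'_k))$.

Let $N_1=\lceil(1+1/\beta)N/2\rceil$, and let $A_1,A_1'$ be the first $N_1$ rows of $A,A'$. By (5), $\sigma_S(A_1')\gtrsim1$. For $0\le m\le N-N_1$, rows $m,\dots,m+N_1-1$ of (8) read
$$H^{(m)}A_1D^m=A_1'D'^mM+E^{(m)},$$
where $H^{(m)}$ and $E^{(m)}$ are the corresponding blocks. Subtract the equation for $m=0$, multiplied on the right by $D^m$. Since $\|H^{(m)}-H^{(0)}\|\le2\rho m\eta$, we get
$$\xi(m):=\|D'^mMD^{-m}-M\|\lesssim m\eta+\varepsilon .$$
The function $\xi$ is even and subadditive on $\mathbb Z$, and $N-N_1\gtrsim N$. Hence $\xi(m)\lesssim\varepsilon+|m|(\eta+\varepsilon/N)$ for all $m\in\mathbb Z$.

For $0<r\le1/2$, let $\phi(t)=\sqrt{2/r}\cos(\pi t/r)$ on $|t|\le r/2$, and let $\phi=0$ elsewhere on $\mathbb T$. The weights $w_m=|\widehat\phi(m)|^2$ satisfy $\sum w_m=1$ and $\sum m^2w_m=1/4r^2$. So $\sum|m|w_m\le1/2r$. The matrix $\widetilde M=\sum_mw_mD'^mMD^{-m}$ therefore satisfies
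$$\|\widetilde M-M\|\lesssim\varepsilon+(\eta+\varepsilon/N)/r .$$
It is invertible whenever $\varepsilon\le c$ and $r\ge C(\eta+\varepsilon/N)$. Its entries are $M_{ik}\,(\phi*\phi)(t_k-t'_i)$, which vanish when $|t_k-t'_i|>r$. A nonzero term in the expansion of $\det\widetilde M$ thus gives a matching of distance at most $r$. If $C(\eta+\varepsilon/N)>1/2$, the claim is trivial. ∎

### E. Proof of Proposition IV.1(iii)

By (i), we may assume that all gaps of both sets are shorter than $\gamma_0/N$. We have $\operatorname{col}(H\Phi_{\mathcal T})=\operatorname{col}\Phi_{\mathcal T'}$. Rescale $H$ so that $H_0=1$, and put $J=N-S\ge(1-1/\beta)N$. Define
$$P(z)=\prod_k(1-e(t_k)z)=\sum_ip_iz^i,\qquad Q(z)=\prod_k(1-e(t'_k)z)=\sum_iq_iz^i.$$

The left null space of $\Phi_{\mathcal T}$ consists of the coefficient vectors of the multiples of $P$ of degree less than $N$, and likewise for $\Phi_{\mathcal T'}$ and $Q$. For $0\le j<J$, applying $H$ to the coefficients of $z^jQ$ thus gives a multiple of $P$ supported on the degrees $j,\dots,j+S$. This multiple must be $H_jz^jP$. Hence $H_{i+j}q_i=H_jp_i$. In particular, $P$ and $Q$ have the same support $\mathcal A$, and
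$$p_i=H_iq_i,\qquad H_{i+j}=H_iH_j\qquad(i\in\mathcal A,\ 0\le j<J). \tag{15}$$

Let $\mathcal I=\mathcal A\cap[1,J)$. All roots are unimodular, so $|p_{S-i}|=|p_i|$ and $|q_{S-i}|=|q_i|$. For $i\in\mathcal I$, it follows that $1=|H_S|=|H_{S-i}||H_i|=|H_i|^2$.

Regard $\mathbf h_i=(H_{n+1}/H_n)_{0\le n<i}$ as a word of length $i$. By (15), concatenation gives $\mathbf h_i\mathbf h_{i'}=\mathbf h_{i+i'}=\mathbf h_{i'}\mathbf h_i$ for $i,i'\in\mathcal I$. Commuting nonempty words have the same primitive root [13]. The product of the letters of $\mathbf h_i$ is the unimodular number $H_i$. So there is a real $s$ with $H_i=e(is)$ for all $i\in\mathcal I$.

After replacing $\mathcal T'$ by $\mathcal T'+s$, we therefore have $p_i=q_i$ for all $i<J$. By Newton's identities, every trigonometric polynomial with frequencies in $(-J,J)$ has the same sum over $\mathcal T$ as over $\mathcal T'$.

Apply this to the indicator of an arc convolved with a Jackson kernel of degree less than $J$. Since $J\gtrsim N$, the kernel can be chosen to be $\lesssim N\langle t\rangle^{-4}$. If $x,y$ are the endpoints of the arc, the smoothing error at $t$ is $\lesssim\langle t-x\rangle^{-3}+\langle t-y\rangle^{-3}$. Its sum over either set is $\lesssim1$. Hence the numbers of points of $\mathcal T$ and $\mathcal T'$ in any arc differ by $\lesssim1$.

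Order both sets increasingly in $[0,1)$. Between $t_k$ and $t'_k$ there are then $\lesssim1$ points of each set. All gaps are shorter than $\gamma_0/N$, so $|t_k-t'_k|\lesssim1/N$. ∎

### F. Proof of Theorem IV.2

*Upper bounds.* Let the estimator return the locations of any admissible $Y'=G'\Phi_{\mathcal T'}X'$ with $S$ pulses and $\|\widehat Y-Y'\|\le\varepsilon\sigma_S(Y')$. The true $Y$ shows that one exists. By symmetry, suppose that $\sigma_S(Y)\ge\sigma_S(Y')$. Let $\Pi'$ be the orthogonal projection onto $\operatorname{col}Y'$. Both column spaces have dimension $S$, so
$$\operatorname{dist}(Y,Y')\le\frac{\|(I-\Pi')(Y-Y')\|}{\sigma_S(Y)}\le2\varepsilon .$$
All the upper bounds now follow from Proposition IV.1.

*Lower bounds.* If two admissible models can produce the same $\widehat Y$, then $\mathcal R$ is at least half the $\operatorname{md}_*$ distance between their locations.

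Take $G=I$, $X=I$, $\mathcal T=\{0,\frac14\}$ and $\mathcal T'=\{0,\frac14+\frac{\varepsilon}{20N}\}$. For large $N$, both sets are admissible, and (5) gives $\|Y-Y'\|\le\frac{\pi}{10}\varepsilon\sqrt N\le\varepsilon\sigma_2(Y)$. By (6), $\mathcal R\gtrsim\varepsilon/N$.

If $\beta<2$ and $\gamma<2$, apply Theorem III.1 with $\max(\beta,\gamma)$ in place of $\beta$. It gives $\mathcal R\gtrsim\min(\eta,1/N)$, which is $\gtrsim\eta$ when $\eta\le W/N$. Combining the two bounds completes the proof. ∎
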